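# When Can a Marker Be Transformed into a Perfect Surrogate, and at What Cost in Power?

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Parast, Tian and Cai evaluate a surrogate marker $S$ through a transformation $g(S)$, and they place their validity conditions on $g(S)$ rather than on $S$. We ask whether a transformation can remove the residual treatment effect altogether, so that Prentice's criterion holds exactly, and how much power it can then retain. We assume that the outcome follows a linear transformation model, such as the Cox model. Transformations of the marker may be nonlinear or randomized.

For a single marker with positive densities, a nonzero residual effect, and an error whose characteristic function has no zeros, a perfect transformation exists if and only if certain explicit sequences are moment sequences. For normal markers with a common covariance matrix, one exists if and only if the total treatment effect, taken to be positive, is at most an explicit threshold. An explicit linear index, with added noise if there is only one marker, is then perfect. If the residual effect is nonnegative, this index maximizes the Kullback–Leibler divergence between the arms among all perfect transformations. Under the normal approximation that defines relative power, no perfect transformation saves as many as 8 patients over this index at 80% power, or 24 if the residual effect is negative. We also bound the threshold for normal markers when only conditional means are required to agree.

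## 1 Introduction

A trial can be shorter and smaller if an early marker is allowed to replace its primary outcome. The benchmark for such a replacement is the criterion of Prentice (1989): given the marker, the outcome should be independent of treatment. Few markers meet it. The quantity used as an endpoint, however, is rarely a raw measurement. It is usually a score, a category or a composite chosen by the investigators. It is therefore useful to know what this choice can achieve.

Much of the literature measures how far a given marker falls short, using the proportion of treatment effect explained (PTE). Freedman, Graubard and Schatzkin (1992) defined the PTE through regression coefficients, and Lin, Fleming and De Gruttola (1997) studied it in the Cox model. Parast, McDermott and Tian (2016) gave a nonparametric estimator. Later work also chooses the endpoint. The optimal surrogate of Price, Gilbert and van der Laan (2018) uses the treatment label as an input. Wang et al. (2020) apply one transformation to both arms, and Wang et al. (2022) derive a second such transformation and assess it by its relative power (RP). Margueritte et al. (2026) and Liu et al. (2026) also learn transformations whose treatment effects approximate those on the outcome. These methods optimize an approximation error. They do not determine whether some transformation satisfies Prentice's criterion.

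Two other lines of work come closer. In a linear mediation model, He (2026) shows that the linear combination of mediators with the largest indirect effect bisects two path vectors. In information theory, our existence question is essentially whether the intrinsic information of Maurer and Wolf (1999) vanishes. Gohari, Günlü and Kramer (2020) give an obstruction for finite alphabets, and Mišta and Tatham (2016) study Gaussian variables with the processing restricted to Gaussian channels.

In this paper, we answer the existence question under a linear transformation model in two cases: a single marker with arbitrary positive densities, and any number of normal markers with a common covariance matrix (Section 2). Our main result concerns the normal case (Section 3). It shows that an explicit linear index is the most powerful perfect transformation, up to a number of patients that does not depend on the model parameters. The comparison is with all measurable and randomized transformations. Section 4 considers the weaker requirement that conditional means agree, and Section 5 gives a numerical illustration. All results concern population quantities. Proofs are in the Supplementary Materials.

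## 2 Identifying a Perfect Transformation

### 2.1 Notation, Model, and Definitions

Treatment $A\in\{0,1\}$ is randomized with probability $1/2$. Let $S\in\mathbb R^p$ be the marker and $T$ the clinical outcome. We write $E_a$ for expectation in arm $a$, and $E$ for expectation in the pooled population. Throughout, we assume that

$$H(T)=\beta^{\mathsf T}S+\gamma A+\varepsilon . \tag{M}$$

Here $H$ is strictly increasing, $\beta\neq0$, and $\varepsilon$ is independent of $(S,A)$. The function $H$ and the law of $\varepsilon$ are otherwise unrestricted, so (M) covers linear regression and the proportional hazards and proportional odds models. We call $\gamma$ the residual effect. Nothing is assumed about the dependence between the potential outcomes in the two arms.

A *transformation* is a real random variable $U=g(S,\omega)$, where $g$ is measurable and $\omega$ is an independent uniform variable that may be ignored. It is *perfect* if

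$$T\perp A\mid U .$$

Let $P_a^U$ be the law of $U$ in arm $a$. In all our settings these two laws are equivalent, and we write $L=L(U)$ for the likelihood ratio $dP_1^U/dP_0^U$.

We now recall the objects of Wang et al. (2022). Let the primary outcome $Y$ be a function of $T$ with finite variance, for example $I(T>t)$, and suppose that $\Delta=E_1Y-E_0Y>0$. Let $f_a$ be the marker density and $m_a(s)=E_a(Y\mid S=s)$. When the supports agree, their transformation is

$$g_{\rm opt}=m_1+\lambda\frac{f_0}{f_1},\qquad \lambda=\frac1{K_2}\int(m_0-m_1)f_0,\qquad K_2=\int\frac{f_0^2}{f_1}. \tag{1}$$

For an endpoint $g$, put $\Delta_g=E_1g-E_0g$ and $\sigma_g^2=2(\operatorname{Var}_1g+\operatorname{Var}_0g)$. Its PTE is $\Delta_g/\Delta$. Its power with $n$ patients is taken to be

$$1-\Phi\big(1.96-\sqrt n\,\Delta_g/\sigma_g\big), \tag{2}$$

and RP is the ratio of (2) to the same expression for $Y$. Their two validity conditions are:

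- (C1) $g$ is stochastically at least as large in arm 1 as in arm 0;
- (C2) $E_1(Y\mid g)\ge E_0(Y\mid g)$.

Thus $U$ is perfect exactly when it satisfies (C2) with equality for $Y=I(T>t)$ at every horizon $t$. If (1) is applied to a perfect $U$, then $\lambda=0$ and $g_{\rm opt}=E(Y\mid U)$. The PTE is then one, as Wang et al. (2022) note. Also RP $\ge1$, because conditioning reduces the variance in each arm.

### 2.2 A Single Marker

Let $p=1$, and rescale $S$ so that $\beta=1$. If $\gamma=0$, then $S$ is already perfect. Otherwise define

$$R(s)=\frac{f_1(s-\gamma)}{f_0(s)},\qquad c_0(s)=1,\qquad c_{n+1}(s)=c_n(s)\,R(s-n\gamma)\quad(n\in\mathbb Z).$$

**Theorem 1.** *Assume (M) with $p=1$, $\beta=1$ and $\gamma\neq0$. Suppose that $f_0$ and $f_1$ are positive on $\mathbb R$ and that the characteristic function of $\varepsilon$ has no zeros. A perfect transformation exists if and only if, for almost every $s$, some probability distribution on $(0,\infty)$ has $n$th moment $c_n(s)$ for all $n\in\mathbb Z$. Every perfect transformation satisfies $E(L^n\mid S=s)=c_n(s)$ for almost every $s$.*

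The condition on $\varepsilon$ holds for normal, logistic and extreme value errors. The moment problem in Theorem 1 is the strong Stieltjes problem of Jones, Thron and Waadeland (1980).

**Remark 1.** The inequality $c_2\ge c_1^2$ requires $R(s-\gamma)\ge R(s)$. Suppose that $f_0$ is log-concave, $f_1/f_0$ is strictly increasing and $\gamma>0$. Then $R$ is strictly increasing. No transformation is perfect in this case, however small $\gamma$ is.

**Remark 2.** Taking $n=-1$ shows that all perfect transformations have the same constant $K_2$ in (1), namely

$$E_0(1/L)=\int \frac{f_0(s)f_0(s+\gamma)}{f_1(s)}\,ds .$$

**Remark 3.** Let $e^S$ be exponential with mean $e^{a\delta}$ in arm $a$, and suppose that $\gamma<0<\theta=\delta+\gamma$. Then

$$c_n(s)=\exp\{-n\theta+be^s(e^{-n\gamma}-1)\},\qquad b=\frac{1-e^{-\theta}}{e^{-\gamma}-1}.$$

These are the moments of $e^{-\theta-\gamma U}$ when $U$ is Poisson with mean $be^s$. The construction in Appendix B therefore makes a Poisson count with mean $be^S$ a perfect surrogate.

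### 2.3 Several Normal Markers

With more than one marker, a positive residual effect can sometimes be removed. Suppose that the markers are normal, with the same nonsingular covariance matrix in both arms. After an affine change of coordinates,

$$S\mid A=a\ \sim\ N(a\delta,I_p). \tag{N}$$

The total effect on the scale of $H$ is $\theta=\beta^{\mathsf T}\delta+\gamma$. We assume that $\theta\ne0$ and label the arms so that $\theta>0$. If $p=1$, we append an independent standard normal coordinate to $S$, with zero entries in $\beta$ and $\delta$. This does not enlarge the class of transformations.

Define

$$\theta_+=\tfrac12\big(\beta^{\mathsf T}\delta+|\beta||\delta|\big).$$

Write $\delta=(\beta^{\mathsf T}\delta)\beta/|\beta|^2+\delta_\perp v$, where $v$ is a unit vector orthogonal to $\beta$ and $\delta_\perp\ge0$. We have

$$|\beta|^2\delta_\perp^2-4\gamma\theta=|\beta|^2|\delta|^2-(2\theta-\beta^{\mathsf T}\delta)^2 ,$$

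and this is nonnegative exactly when $\theta\le\theta_+$. In that case put

$$x=\frac12\left\{\delta_\perp+\Big(\delta_\perp^2-\frac{4\gamma\theta}{|\beta|^2}\Big)^{1/2}\right\},\qquad w=\frac{\theta\beta}{|\beta|^2}+xv,\qquad d=|w|,\qquad U^*=w^{\mathsf T}S. \tag{3}$$

The equation $x^2-\delta_\perp x+\gamma\theta/|\beta|^2=0$ gives

$$w^{\mathsf T}\beta=\theta,\qquad w^{\mathsf T}\delta=d^2. \tag{4}$$

Hence $U^*\sim N(ad^2,d^2)$ in arm $a$, and $d$ is the standardized treatment effect on $U^*$.

**Theorem 2.** *Assume (M), (N) and $\theta>0$. A perfect transformation exists if and only if $\theta\le\theta_+$. In that case $U^*$ is perfect, and $E(Y\mid U^*)$ satisfies (C1) and (C2) whenever $Y$ is an integrable nondecreasing function of $T$.*

**Remark 4.** The number $\theta_+$ is the maximum of $(u^{\mathsf T}\beta)(u^{\mathsf T}\delta)$ over unit vectors $u$. It is thus the largest indirect effect of a linear composite, the quantity studied by He (2026). Theorem 2 says that nonlinear transformations cannot raise this threshold. The proof of necessity adapts a known device. It uses the cut-and-paste identity for Hellinger affinities (Bar-Yossef et al., 2004), and it parallels the comparison of Chernoff information with a log odds ratio in Gohari, Günlü and Kramer (2020).

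## 3 Evaluating Perfect Transformations Using Relative Power

### 3.1 The Most Informative Perfect Transformation

A marker may have many perfect transformations. For testing, we want the one that best separates the arms. Let

$$D_\alpha(P\|Q)=\frac1{\alpha-1}\log\int(dP/dQ)^\alpha\,dQ$$

be the Rényi divergence, with $D_1$ the Kullback–Leibler divergence. Consider the bounds

$$D_\alpha(P_1^U\|P_0^U)\le\frac{\alpha d^2}2,\qquad D_\alpha(P_0^U\|P_1^U)\le\frac{\alpha d^2}2 . \tag{5}$$

Both are equalities for $U=U^*$.

**Theorem 3.** *Assume (M), (N) and $0<\theta\le\theta_+$, and let $U$ be any perfect transformation.*

*(a) If $\gamma\ge0$, then (5) holds for every $\alpha\ge1$. If moreover either bound is attained for some $\alpha>1$, then $L(U)=\exp(U^*-d^2/2)$ almost surely, so that $U^*$ is a function of $U$.*

*(b) If $\gamma<0$, then (5) holds for $\alpha=2-\delta_\perp/x$, which lies in $(1,2]$.*

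The untransformed markers have divergence $\alpha|\delta|^2/2$. When $\gamma\ge0$, the largest fraction of it that a perfect transformation can keep is therefore exactly $d^2/|\delta|^2$.

The proof bounds the excess over (5) at one order by the excess at another order, and then iterates. For $\gamma>0$, the remainder vanishes only because $x$ in (3) is the larger root of its quadratic equation.

### 3.2 Using the Index to Design a Future Trial

Wang et al. (2022) choose the size of a future trial by prescribing its power relative to an existing trial. This fixes a target value $\mathcal P$ for (2). Let $z=1.96+\Phi^{-1}(\mathcal P)$, which we assume is positive. Before rounding, an endpoint $g$ requires

$$n_g=z^2\sigma_g^2/\Delta_g^2$$

patients in total. The index $U^*$ requires $n^*=4z^2/d^2$.

**Theorem 4.** *Assume (M), (N) and $0<\theta\le\theta_+$. Let $g$ be any function of any perfect transformation, with $\sigma_g<\infty$ and $\Delta_g>0$. Then*

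$$n_g\ \ge\ \begin{cases}n^*-z^2,&\gamma\ge0,\\ n^*-3z^2,&\gamma<0.\end{cases}$$

At 80% power, $z^2\approx7.85$, so the possible saving is less than 8 patients in the first case and less than 24 in the second. These numbers do not depend on the number of markers, the error distribution or the size of the trial. The theorem applies in particular to $g_{\rm opt}$ computed from any perfect transformation.

**Remark 5.** Suppose that $Y=H(T)$ and that $\varepsilon$ has mean zero and finite variance. Then $g_{\rm opt}$ computed from $U^*$ is $\theta U^*/d^2$, which requires exactly $n^*$ patients. If $n_Y$ is the number required by $Y$, then

$$\frac{n_Y}{n^*}=\operatorname{Var}_0(Y)\left(\frac1{|\beta|^2}+\frac{x^2}{\theta^2}\right).$$

The first term is the gain from removing the outcome noise. The second comes from the marker direction $v$, which is unrelated to the outcome within each arm.

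## 4 Transformations That Are Perfect Only in Mean

For a fixed $Y$, Wang et al. (2022) call a surrogate perfect when its two regression functions agree. We call $U$ *mean-perfect* if $E_1(Y\mid U)=E_0(Y\mid U)$. This still gives PTE $=1$ and RP $\ge1$ for that outcome.

**Theorem 5.** *Assume (M) and (N), with $Y=H(T)$, $E|\varepsilon|<\infty$ and $\Delta=\theta>0$.*

*(a) If a mean-perfect transformation exists, then $\Delta\le\min\{|\beta||\delta|,\ \theta_++|\beta||\delta|^3\}$.*

*(b) If $\Delta\le|\beta|(|\delta|-22)$, then some nonrandomized transformation with finitely many values is mean-perfect.*

For weakly responding markers, $\theta_+$ thus remains the threshold, up to an error of at most $|\beta||\delta|^3$. As $|\delta|\to\infty$, the threshold is instead asymptotic to $|\beta||\delta|$, whatever the angle between $\beta$ and $\delta$. This includes a single marker that treatment moves in the harmful direction, for which $\theta_+=0$. Theorem 2 therefore does not extend to the mean criterion. We have not tried to optimize the constant 22.

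## 5 Numerical Illustration

Take two markers with $\beta=(0.8,0)^{\mathsf T}$, $Y=H(T)$ and $\operatorname{Var}\varepsilon=0.36$. Applying (1) to the vector $S$ gives $K_2=e^{|\delta|^2}$ and PTE $=1-(\gamma/\theta)e^{-|\delta|^2}$. Table 1 is computed from this formula and those of Sections 2 and 3.

| Setting | $\delta$ | $\gamma$ | PTE of $S$ | $\theta$ | $\theta_+$ | $w$ | $n_Y$ | $n^*$ | Bound |
|---|---|---|---|---|---|---|---|---|---|
| (1) | (0, .5) | .16 | .22 | .16 | .20 | (.2, .4) | 1227 | 157 | 150 |
| (2) | (0, .5) | .24 | .22 | .24 | .20 | none | 546 | – | – |
| (3) | (.3, .5) | .08 | .82 | .32 | .35 | (.4, .4) | 307 | 99 | 91 |
| (4) | (.5, 0) | .02 | .96 | .42 | .40 | none | 178 | – | – |

*Table 1. Sample sizes for 80% power, rounded up. The last column is the lower bound of Theorem 4.*

The PTE does not reveal whether a perfect transformation exists. There is one in setting (1), where the PTE is 0.22, and none in setting (4), where it is 0.96.

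In setting (1), the first marker is prognostic but unaffected by treatment. The second responds to treatment but is unrelated to the outcome within each arm. Nevertheless, $S_1+2S_2$ satisfies Prentice's criterion exactly and reduces the required sample size from 1227 to 157.

## 6 Discussion

Under a linear transformation model, we have characterized when a single marker, or a vector of normal markers, can be made into a perfect surrogate. For normal markers, the search can be confined to one linear index at a cost of a bounded number of patients.

The results also call for caution. It is known that Prentice's criterion does not establish causal validity (Frangakis and Rubin, 2002), and Theorem 2 quantifies how easily the criterion can be met by choosing the endpoint. In setting (1), a second drug with the same effect on the markers and $\gamma=0$ would have no effect on the outcome. It would still shift $U^*$ as much as the first drug does. When the transformation has been selected, (C1), (C2), a PTE of one and a large RP in one trial do not establish validity for another treatment.

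Several questions remain. We have not treated estimation of $w$, whose square root term is not differentiable at $\theta=\theta_+$. For $\gamma<0$, we prove exact optimality only at one Rényi order. We have bounds, but no exact formula, for the mean-perfect threshold. Unequal covariance matrices and trials with several active arms are not covered.

# Supplementary Materials

We use three standard facts about $D_\alpha$ for $\alpha>0$ (van Erven and Harremoës, 2014). It is nondecreasing in $\alpha$. It cannot increase when the same randomized transformation is applied to both laws (data processing). For $N(y,I)$ and $N(y',I)$, it equals $\alpha|y-y'|^2/2$.

## A Removing the Outcome Error

Put $W=\beta^{\mathsf T}S+\gamma A$. The relation $W\perp A\mid U$ is equivalent to

$$E_1\{\psi(U,W)\}=E_0\{L\,\psi(U,W)\}\quad\text{for all measurable }\psi\ge0 . \tag{A1}$$

**Lemma 1.** *If $W\perp A\mid U$, then $U$ is perfect. The converse holds if the characteristic function $\varphi$ of $\varepsilon$ has no zeros, or if (N) holds.*

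*Proof.* The first claim follows because $\varepsilon$ is independent of $(W,U,A)$ and $H$ is injective.

Conversely, let $U$ be perfect, and let $h=h(U)$ be such that $h$ and $hL$ are bounded. Then $E_1\{he^{itH(T)}\}=E_0\{hLe^{itH(T)}\}$, that is,

$$\varphi(t)\big\{E_1(he^{itW})-E_0(hLe^{itW})\big\}=0 .$$

If $\varphi$ has no zeros, the expression in braces vanishes for all $t$. Under (N), that expression is entire in $t$ and vanishes for real $t$ near zero, so again it vanishes for all $t$. Uniqueness of Fourier transforms and monotone convergence give (A1). ∎

## B Proof of Theorem 1

Let $U$ be perfect. Let $\rho_s$ be the law of $L$ given $S=s$, which is the same in both arms. By (A1), the law of $(L,W)$ in arm 1 has density $l$ with respect to its law in arm 0. Since $W=S+\gamma A$, this means that, for almost every $s$,

$$R(s)\,\rho_{s-\gamma}(dl)=l\,\rho_s(dl). \tag{B1}$$

Discard the translates of the exceptional null set by integer multiples of $\gamma$. Iterating (B1) in both directions gives

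$$c_n(s)\,\rho_{s-n\gamma}(dl)=l^n\rho_s(dl),\qquad n\in\mathbb Z. \tag{B2}$$

Integrating over $l$ proves necessity and the last assertion of the theorem.

For sufficiency, consider the pairs $(s,\rho)$ such that $s\in[0,|\gamma|)$ and $\rho$ is a probability distribution on $(0,\infty)$ with moments $c_n(s)$. They form a Borel set, and almost every section is nonempty. By the Jankov–von Neumann theorem (Kechris, 1995, Theorem 18.1), a Borel subset of a product of Polish spaces has a universally measurable selection on its projection. After modification on a null set, we obtain a Borel choice $s\mapsto\rho_s$.

Extend this choice to $\mathbb R$ by (B2). Each resulting measure is a probability distribution, and (B1) holds almost everywhere. Use $\omega$ to draw $U$ from $\rho_S$. By (B1), the likelihood ratio of $(U,W)$ between the arms equals $U$. Hence (A1) holds with $L=U$, and Lemma 1 applies. ∎

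## C Proof of Theorem 2

*Sufficiency.* By (4), in each arm $W-\theta U^*/d^2$ is uncorrelated with $U^*$, has mean zero, and has variance $|\beta|^2-\theta^2/d^2$. By joint normality,

$$W\mid U^*,A\ \sim\ N\big(\theta U^*/d^2,\ |\beta|^2-\theta^2/d^2\big).$$

So $U^*$ is perfect by Lemma 1. If $Y$ is nondecreasing in $T$, then $g=E(Y\mid U^*)$ is nondecreasing in $U^*$, which gives (C1). Also $E_a(Y\mid g)=g$ in both arms, which gives (C2).

*Necessity.* Let $U=g(S,\omega)$ be perfect. For $y\in\mathbb R^p$, let $Q_y$ be the law of $g(S,\omega)$ when $S\sim N(y,I)$, and write $Q_y(h)=\int h\,dQ_y$. Thus $Q_0=P_0^U$ and $Q_\delta=P_1^U$. Completing the square gives, for $h\ge0$,

$$E_a\{h(U)e^{tW}\}=e^{at\theta+t^2|\beta|^2/2}\,Q_{a\delta+t\beta}(h).$$

It follows from Lemma 1 and (A1) that

$$dQ_{\delta+t\beta}=e^{-t\theta}L\,dQ_{t\beta}\qquad\text{for all }t\in\mathbb R. \tag{C0}$$

Let $B(P,Q)=\int\sqrt{dP\,dQ}=\exp\{-D_{1/2}(P\|Q)/2\}$. Data processing, followed by (C0) at $t$ and at $0$, gives

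$$e^{-|\delta+t\beta|^2/8}\le B(Q_{\delta+t\beta},Q_0)=e^{-t\theta/2}B(Q_{t\beta},Q_\delta)\le e^{-t\theta/2}. \tag{C3}$$

Therefore $\theta\le\inf_{t>0}|\delta+t\beta|^2/(4t)=\theta_+$. ∎

## D Proof of Theorem 3

By Lemma 1, we may work with the condition $W\perp A\mid U$. The reflection

$$(S,W,A)\mapsto(\delta-S,\ \theta-W,\ 1-A)$$

preserves this condition, (N) and the definition of $W$. It exchanges the arms and replaces $U^*$ by $d^2-U^*$. It therefore suffices to treat the first bound in (5). Write $L^*=\exp(U^*-d^2/2)$.

If $\gamma=0$, then $w=\delta$ and $L=E_0(L^*\mid U)$. The bound is then data processing, and the equality statement follows from strict convexity of $l\mapsto l^\alpha$.

Assume from now on that $\gamma\ne0$, so that $x>0$. Put $\mu=\delta_\perp/x$ and $\eta=\mu-1$. The vector $\mu w-\delta$ is parallel to $\beta$. Calling it $\nu\beta$ and using (4), we get

$$\delta=\mu w-\nu\beta,\qquad \nu\theta=\eta d^2. \tag{D1}$$

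By (3), there are three cases:

- if $\gamma<0$, then $-1\le\eta<0$;
- if $\gamma>0$ and $\theta<\theta_+$, then $0<\eta<1$;
- if $\gamma>0$ and $\theta=\theta_+$, then $\eta=1$.

**A recursion in the order.** For $\alpha\ge1$, define

$$\Gamma(\alpha)=\sup_{t\in\mathbb R}\big\{\log Q_{t\beta}(L^\alpha)-\alpha t\theta\big\}-\frac{\alpha(\alpha-1)d^2}2 .$$

By (C0), the expression in braces equals $(\alpha-1)D_\alpha(Q_{\delta+t\beta}\|Q_{t\beta})$. Hence, by data processing,

$$\Gamma(1)=0,\qquad\Gamma(\alpha)\le\alpha^2|\delta|^2/2 . \tag{D2}$$

For $\alpha>1$, the required bound follows from $\Gamma(\alpha)\le0$ on taking $t=0$. We claim that

$$\Gamma(\alpha)\le\frac{\alpha-1}{\alpha+\eta}\,\Gamma(\alpha+\eta)\qquad\text{if }\alpha>1\text{ and }\alpha+\eta\ge1. \tag{D3}$$

To prove this, let $\alpha'=\alpha+\eta=\alpha-1+\mu$ and $t'=t-\nu$. By (D1), $\delta+t\beta=t'\beta+\mu w$. Let $E'$ denote expectation when $S\sim N(t'\beta,I)$, and put

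$$J=\exp\{\mu w^{\mathsf T}(S-t'\beta)-\mu^2d^2/2\}.$$

By (C0) and a change of measure,

$$Q_{t\beta}(L^\alpha)=e^{t\theta}Q_{\delta+t\beta}(L^{\alpha-1})=e^{t\theta}E'(L^{\alpha-1}J).$$

For $\mu>0$, apply Hölder's inequality with the conjugate exponents $\alpha'/(\alpha-1)$ and $\alpha'/\mu$. This is the step behind the weak triangle inequality for Rényi divergences (Mironov, 2017). Since $\log\|J\|_{\alpha'/\mu}=(\alpha-1)\mu d^2/2$, we obtain

$$\log Q_{t\beta}(L^\alpha)\le t\theta+\frac{\alpha-1}{\alpha'}\log Q_{t'\beta}(L^{\alpha'})+\frac{(\alpha-1)\mu d^2}2 . \tag{D4}$$

For $\mu=0$, we have $J=1$ and (D4) is an identity. Now insert

$$\log Q_{t'\beta}(L^{\alpha'})\le\Gamma(\alpha')+\alpha't'\theta+\alpha'(\alpha'-1)d^2/2 .$$

Because $\alpha'-1+\mu=\alpha+2\eta$, the result is

$$\log Q_{t\beta}(L^\alpha)-\alpha t\theta\le\frac{\alpha-1}{\alpha'}\Gamma(\alpha')+(\alpha-1)\left\{-\nu\theta+\frac{(\alpha+2\eta)d^2}2\right\}.$$

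By (D1), the last term equals $\alpha(\alpha-1)d^2/2$. This proves (D3).

**The case $\eta<0$.** Take $\alpha=1-\eta=2-\delta_\perp/x$ in (D3). Since $\Gamma(1)=0$, we get $\Gamma(\alpha)\le0$. This proves (b).

**The case $0<\eta<1$.** Fix $\alpha>1$ and apply (D3) $n$ times:

$$\Gamma(\alpha)\le\Gamma(\alpha+n\eta)\prod_{i=1}^n\left(1-\frac{1+\eta}{\alpha+i\eta}\right).$$

The factors are positive, and their product is at most

$$\exp\Big\{-(1+\eta)\sum_{i=1}^n(\alpha+i\eta)^{-1}\Big\}=O(n^{-1-1/\eta}).$$

This is $o(n^{-2})$ because $\eta<1$. By (D2), $\Gamma(\alpha+n\eta)$ is bounded above by a constant times $n^2$. Hence $\Gamma(\alpha)\le0$. The bound for $\alpha=1$ follows from $D_1\le D_\alpha$ on letting $\alpha\downarrow1$.

Suppose that the bound is attained at some $\alpha>1$. Since $\Gamma(\alpha')\le0$, inequality (D4) must be an equality at $t=0$. The equality case of Hölder's inequality gives $L^{\alpha'}\propto J^{\alpha'/\mu}$, so $L\propto e^{U^*}$ almost surely. As $E_0L=1$, we have $L=L^*$.

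**The case $\eta=1$.** Here $\delta+\nu\beta=2w$ and $\nu\theta=d^2$. At $t=\nu$, the two ends of (C3) both equal $e^{-d^2/2}$. Thus $B(Q_{\nu\beta},Q_\delta)=1$, which means that $Q_{\nu\beta}=Q_\delta$. Two applications of (C0) now give

$$dQ_{2w}=e^{-d^2}L^2\,dQ_0 .$$

The likelihood ratio of $N(2w,I)$ to $N(0,I)$ is $e^{-d^2}(L^*)^2$. Hence $E_0\{(L^*)^2\mid U\}=L^2$, and

$$E_0\{(L^*-L)^2/L\}=E_0L-2E_0L^*+E_0L=0 .$$

Every perfect transformation therefore has $L=L^*$, and both assertions of (a) follow. ∎

## E Proof of Theorem 4

Work in the pooled population. Put $Z=2A-1$ and $y=\frac12\log L$. Then $\xi_U=E(Z\mid U)=\tanh y$. Let $\tau=E\xi_U^2$. We have

$$\operatorname{Cov}(\xi_U,g)=\Delta_g/2,\qquad 4\operatorname{Var}g=\sigma_g^2+\Delta_g^2 .$$

The Cauchy–Schwarz inequality gives $\tau>0$ and

$$\sigma_g^2/\Delta_g^2\ge1/\tau-1. \tag{E1}$$

For any transformation, we also have

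$$D_1(P_1^U\|P_0^U)+D_1(P_0^U\|P_1^U)=4E(y\tanh y)\ge4\tau . \tag{E2}$$

If $\gamma\ge0$, Theorem 3(a) and (E2) give $1/\tau\ge4/d^2$. Multiplying (E1) by $z^2$ proves the first bound.

If $\gamma<0$, write the order in Theorem 3(b) as $1+\kappa$, where $0<\kappa\le1$. Put $c=2\kappa(1+\kappa)\le4$. The two bounds in (5) give

$$e^{cd^2/4}\ge\tfrac12\big(E_1L^\kappa+E_0L^{-\kappa}\big)=E\{\cosh(2\kappa y)+\tanh y\,\sinh(2\kappa y)\}.$$

The integrand is at least $1+2\kappa^2y^2+2\kappa y\tanh y$, which is at least $1+c\tanh^2y$. Therefore

$$\frac{cd^2}4\ge\log(1+c\tau)\ge\frac{c\tau}{1+c\tau/2}.$$

It follows that $1/\tau\ge4/d^2-c/2\ge4/d^2-2$. Now (E1) gives the second bound. ∎

## F Proof of Theorem 5

We may assume that $E\varepsilon=0$.

**Part (a).** Let $M$ be the common conditional mean of $Y$ given $U$. Then $E_1M=\Delta$. Since $M=E_0(\beta^{\mathsf T}S\mid U)$, Jensen's inequality gives $E_0e^{tM}\le e^{t^2|\beta|^2/2}$. A second application of Jensen's inequality gives

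$$t\Delta\le D_1(P_1^U\|P_0^U)+\log E_0e^{tM}\le(|\delta|^2+t^2|\beta|^2)/2 .$$

Optimizing over $t>0$ yields $\Delta\le|\beta||\delta|$. In particular, $|\gamma|\le2|\beta||\delta|$.

For the second bound, use the notation of Appendix E, and let $\|\cdot\|$ be the pooled $L^2$ norm. Put

$$\xi=E(Z\mid S),\qquad\zeta=E(Y\mid S)-\Delta/2=\beta^{\mathsf T}(S-\delta/2)+\gamma\xi/2 .$$

Since $U$ is mean-perfect,

$$\Delta/2=E\{Z(M-\Delta/2)\}=E\{\xi_U(Y-\Delta/2)\}=E(\xi_U\zeta).$$

As $\xi_U=E(\xi\mid U)$, we have $\|2\xi_U-\xi\|=\|\xi\|$. Hence

$$\Delta\le E(\xi\zeta)+\|\xi\|\,\|\zeta\| .$$

The calculation (E2), applied to $S$ itself, gives $\|\xi\|\le|\delta|/2$. Consequently,

$$E(\xi\zeta)=\frac{\beta^{\mathsf T}\delta+\gamma\|\xi\|^2}2\le\frac{\beta^{\mathsf T}\delta}2+\frac{|\beta||\delta|^3}4,$$

$$\|\zeta\|\le|\beta|\Big(1+\frac{|\delta|^2}4\Big)^{1/2}+\frac{|\gamma||\delta|}4\le|\beta|\Big(1+\frac{5|\delta|^2}8\Big).$$

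Together these give $\Delta\le\theta_++\frac9{16}|\beta||\delta|^3$.

**Part (b).** We first construct strata in each of which the treatment appears harmful. We then dilute each stratum until its apparent effect is zero.

Rescale $Y$ so that $|\beta|=1$. Let $b=\lfloor|\delta|\rfloor-1$, so that $b+1\le|\delta|$ and $\Delta\le b-20$. Define

$$X=\beta^{\mathsf T}S,\qquad V=\delta^{\mathsf T}S/|\delta|,\qquad X'=\beta^{\mathsf T}\delta-X,\qquad V'=|\delta|-V .$$

In arm 0, $(X,V)$ is jointly normal with standard normal margins, and $m_0(S)=X$. In arm 1, the same holds for $(X',V')$, and $m_1(S)=\Delta-X'$.

Let $I=0$ if $V\le1$, let $I=b$ if $V>b$, and otherwise let $I=i$ when $i<V\le i+1$. Independently, propose the label $i\in\{0,\dots,b\}$ with probability

$$\pi_i=2^{-i-3}+2^{-(b-i)-3}.$$

With the remaining probability, which is at least $1/2$, make no proposal. Accept a proposal $i$ in either of two cases:

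- $i>I$ and $X>i-10$;
- $i<I$ and $X'>b-i-10$.

Let $U_0$ be the accepted label, or $I$ if none is accepted. Put $k_i(S)=P(U_0=i\mid S)$.

On $\{X>i-10,\ V<i\}$, we have $k_i\ge\pi_i$. Therefore

$$E_0\{(X-i+10)_+k_i\}\ge\pi_i\,P_0(X>i-4,\ V<i)\ge2^{-i-3}\{\Phi(i)-\Phi(i-4)\}\ge e^{-i^2/2+2.8i-9.2}.$$

The last step uses $\Phi(i-3)-\Phi(i-4)\ge e^{-1/24}\,\Phi'(i-7/2)$, which follows from Jensen's inequality.

On $\{X\le i-10\}$, $k_i$ is positive only if $I\ge i$, so $k_i\le e^{i(V-i)}$ there. Since $iV-X$ has variance at most $(i+1)^2$,

$$E_0\{(i-10-X)_+k_i\}\le E_0\,e^{i-10-X+i(V-i)}\le e^{-i^2/2+2i-9.5}.$$

Comparing the two bounds gives $E_0(Y\mid U_0=i)>i-10$.

Now put $i'=b-i$. Because $|\delta|\ge b+1$, we likewise have $k_i\ge\pi_i\ge2^{-i'-3}$ on $\{X'>i'-10,\ V'<i'\}$, and $k_i\le e^{i'(V'-i')}$ on $\{X'\le i'-10\}$. The same calculation in arm 1 gives $E_1(X'\mid U_0=i)>i'-10$. Hence

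$$E_1(Y\mid U_0=i)<\Delta-b+i+10\le i-10<E_0(Y\mid U_0=i).$$

For $t\ge0$, consider

$$\frac{E_1\{Y(k_i+t)\}}{E_1(k_i+t)}-\frac{E_0\{Y(k_i+t)\}}{E_0(k_i+t)} .$$

This is continuous in $t$, is negative at $t=0$, and tends to $\Delta>0$ as $t\to\infty$. It therefore vanishes at some $t_i>0$. Reporting the label $i$ with probability $\{k_i(S)+t_i\}/(1+\sum_jt_j)$ gives a mean-perfect transformation.

Finally, we remove the randomization by the theorem of Dvoretzky, Wald and Wolfowitz (1951). It states that, given finitely many finite nonatomic signed measures, a randomized rule with finitely many labels can be replaced by a nonrandomized rule that gives each label the same mass under each measure. Applying it to $f_a(s)\,ds$ and $m_a(s)f_a(s)\,ds$ for $a=0,1$ preserves all the conditional means. ∎
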